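\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\FC}{\mathrm{FC}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{When the order of the factors matters\\for the largest singular value of a product of\\Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\W_1,\dots,\W_m$ be independent real $n\times n$ matrices with i.i.d.\ centred Gaussian entries of variance $1/n$, where $m=o(n)$. In any prescribed order, their product has largest squared singular value close to $u_m\coloneqq (m+1)^{m+1}/m^m$. We ask whether this holds for all $m!$ orders at once, and show that it does if and only if $m^2\log m=o(n)$, in which case the convergence is almost sure. If $m^2\log m/n\to c\in(0,\infty)$, then the $m!$ largest squared singular values, divided by $u_m$, fill the interval $[1,\Lambda(c)]$, in the sense of Hausdorff convergence in probability. The endpoint is $\Lambda(c)=\theta^{-1}\sinh\theta\;e^{\theta\coth\theta-1}$, where $\theta^2\coth\theta-\theta=c$. In this regime we also find, to exponential order, how many orders exceed each level inside the interval.
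\end{abstract}

\section{Introduction}

A limit theorem for a product of random matrices can be read in two ways. The order of the factors may be fixed before the matrices are drawn, and then, for identically distributed factors, it plays no role. Or the order may be chosen after the matrices have been seen, and then the theorem must hold for $m!$ dependent products simultaneously. For deterministic matrices the norm can depend very strongly on the order, an issue that arises in the analysis of sampling without replacement in optimisation \cite{RR}. We are not aware of earlier work on how much it depends on the order for Gaussian matrices.

For one order, the product of $m$ independent $n\times n$ Gaussian matrices is well understood. When $m$ is fixed, its squared singular values have a limiting distribution with moments $\FC_m(k)\coloneqq\frac{1}{mk+1}\binom{mk+k}{k}$ and right endpoint $u_m$ \cite{PZ}. When $m$ grows with $n$, the edge statistics for complex entries undergo a transition at $m\asymp n$ \cite{ABK,LWW}. For real entries, Liu and Zou \cite{LZ} recently proved that $s_1^2/u_m-1$ has GOE Tracy--Widom fluctuations of order $(m/n)^{2/3}$ whenever $m=o(n)$. To control all orders, however, one needs events of probability as small as $1/m!$, together with their correlations.

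The almost sure convergence $s_1^2\to u_1$ for one matrix is due to Geman \cite{Geman}, who combined high moments with the Borel--Cantelli lemma. Nait Saada and Naderi \cite{NN} carried this method over to fixed $m$, using the finite-$n$ moments computed in \cite{AIK}.\footnote{That formula is for complex entries: at $n=1$ it gives $(k!)^m$, while the real moment is $((2k-1)!!)^m$. We do not use it. The real case with $m$ fixed is contained in our theorem.} Since such a proof ends with a union bound, it invites the question of how many orders the union can accommodate.

Here we answer this question for $m=o(n)$. The order begins to matter at $m\asymp\sqrt{n/\log n}$, long before the transition for a single product. At that scale the maximum over orders equals the first moment prediction, as in Derrida's random energy model \cite{Derrida}. A random energy model also governs sums of independent Gaussian products \cite{HH}, but our $m!$ products are built from only $m$ matrices. The observation that handles this dependence is the following. If $\W_i\W_j$ occurs in one order but not in another, then the substitution $(\W_i,\W_j)\mapsto(\W_i\V^\top,\V\W_j)$, with $\V$ orthogonal, leaves the first product unchanged and conjugates a segment of the second. Averaging over $\V$ nearly cuts the second product into pieces.

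The other ingredients are borrowed. Tilting by a spherical integral to study the largest eigenvalue comes from Guionnet and Husson \cite{GH}; see \cite{MP} for products. The tilted model has an outlier transition of the kind found in \cite{BBP}. Our truncation resembles that for the nonhierarchical energy model of \cite{BK}, and we improve a weak second moment bound by concentration, following Frieze \cite{Frieze}.

\section{Theorem and Its Proof}

Define an increasing bijection $I:[1,\infty]\to[0,\infty]$ parametrically by
\begin{equation}\label{rate}
y=\frac{\sinh\theta}{\theta}\,e^{\theta\coth\theta-1},\qquad I(y)=\theta^2\coth\theta-\theta,\qquad 0<\theta<\infty,
\end{equation}
and let $\Lambda$ be its inverse. Then $\log\Lambda(c)\sim\frac12(3c)^{2/3}$ as $c\to0$, and $\log\Lambda(c)\sim2\sqrt c$ as $c\to\infty$.

\begin{theorem*}
Let $m=m_n\geq1$ satisfy $m=o(n)$ and $m^2\log m/n\to c\in[0,\infty]$. Let $\W_1,\dots,\W_m\in\mathbb{R}^{n\times n}$ be independent, with i.i.d.\ centred Gaussian entries of variance $1/n$. For a permutation $\sigma$, put
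\[
\W_\sigma\coloneqq\W_{\sigma(1)}\cdots\W_{\sigma(m)},\qquad Y_\sigma\coloneqq s_1^2(\W_\sigma)/u_m .
\]
\begin{enumerate}
\item[(i)] If $c<\infty$, then almost surely $\min_\sigma Y_\sigma\to1$ and $\varlimsup\max_\sigma Y_\sigma\leq\Lambda(c)$.
\item[(ii)] For every finite $y\in[1,\Lambda(c)]$, $\min_\sigma|Y_\sigma-y|\to0$ in probability. Hence $\max_\sigma Y_\sigma\to\Lambda(c)$ in probability.
\item[(iii)] If $0<c<\infty$ and $1<y<\Lambda(c)$, then, in probability,
\[
\frac{\log\#\{\sigma:Y_\sigma\geq y\}}{\log m!}\longrightarrow1-\frac{I(y)}{c}.
\]
\end{enumerate}
In particular, for any sequence $m=o(n)$, $\max_\sigma|Y_\sigma-1|\to0$, almost surely or in probability, if and only if $m^2\log m=o(n)$.
\end{theorem*}

\begin{proof}
The argument applies along any subsequence of $n$, so the last assertion follows from (i) and (ii). Write $\W=\W_1\cdots\W_m$ and $\X=\W^\top\W$, and let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $\X$. The large parameter is
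\[
N\coloneqq n/m\to\infty .
\]
If $c<\infty$, then $\log m!=(c+o(1))N$ and $\sqrt n=O(N)$, so $\sum_ne^{-\delta N}<\infty$ for every $\delta>0$. If $c>0$, then $m\to\infty$. ``With high probability'' means with probability tending to one. Steps 1--3 prove (i), and Steps 4--8 prove (ii) and (iii).

\step{Step 1: traces.}
By Stirling's formula, uniformly in $m,k\geq1$,
\begin{equation}\label{stirling}
u_m\asymp m,\qquad \FC_m(k)\asymp u_m^{k-1}k^{-3/2}.
\end{equation}
For fixed $m$ and $k$, it is classical that $n^{-1}\tr\X^k\to\FC_m(k)$ in $L^2$; see \cite{PZ}, and \cite{Red} for asymptotic freeness and covariances in the real case. We claim that for fixed $k$, uniformly in $m$,
\begin{equation}\label{traces}
\frac{\tr\X^k}{n\,\FC_m(k)}\to1\quad\text{in $L^2$ as $N\to\infty$.}
\end{equation}
Let $p\in\{1,2\}$. Let $\mathbf G$ be the matrix indexed by the pairings of $2kp$ points with entries $n^{\#(\pi\vee\pi')-kp}$, where $\#$ counts blocks. By Wick's formula, with one pairing for each factor, $n^{-kp}\E(\tr\X^k)^p$ is a fixed entry of $\mathbf G^{m+1}$. It therefore equals $\sum_jb_j(m)n^{-j}$, with $b_j(m)\geq0$ independent of $n$. The diagonal entries of $\mathbf G$ are $1$ and the others are at most $1/n$, so setting $n=m$ gives $\sum_jb_j(m)m^{-j}=O_k(1)$. The limit for fixed $m$ shows that the first nonzero coefficient is $b_{j_0}(m)=\FC_m(k)^p$, where $j_0=p(k-1)$. By \eqref{stirling} this term has order $N^{-j_0}$, while the later terms sum to $O_k(N^{-j_0-1})$. This proves \eqref{traces}.

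\step{Step 2: the lower bound for all orders.}
Fix $\varepsilon\in(0,1)$. We show that
\begin{equation}\label{lowertail}
N^{-1}\log\Prob\big(\lambda_1\leq(1-\varepsilon)u_m\big)\to-\infty .
\end{equation}
By \eqref{stirling}, there is $k\geq2$ with $\FC_m(k)^{1/(k-1)}\geq(1-\varepsilon/4)u_m$ for all $m$. For an independent standard Gaussian vector $\xi$, put
\[
\hat\lambda\coloneqq\big(\langle\xi,\X^k\xi\rangle/\langle\xi,\X\xi\rangle\big)^{1/(k-1)}\leq\lambda_1 .
\]
Given $\X$, the variable $\langle\xi,\X^j\xi\rangle$ has mean $\tr\X^j$ and variance $2\tr\X^{2j}$. Thus \eqref{stirling} and \eqref{traces} give $\hat\lambda/\FC_m(k)^{1/(k-1)}\to1$ in probability.

Now take $d\times d$ factors, still with entries of variance $1/n$, and let $p(d)$ be the probability that $\lambda_1\leq(1-\varepsilon)u_m$. If $n-\varepsilon N/2\leq d\leq n$, then $(d/n)^m\geq1-\varepsilon/2$. Hence $\Prob(\hat\lambda\leq(1-\varepsilon)u_m)\leq\delta_n$ for all such $d$, where $\delta_n\to0$.

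Computing $\hat\lambda$ requires applying each $\W_i$ and each $\W_i^\top$ to $k$ vectors, each determined by $\xi$ and the earlier results. Condition on these successive linear observations. The factors remain independent, with $\W_i$ distributed as $\bar\W_i+\mathbf P_i\W_i'\mathbf Q_i$. Here $\bar\W_i$ is fixed, $\W_i'$ is a fresh copy of $\W_i$, and $\mathbf P_i,\mathbf Q_i$ are orthogonal projections of corank at most $k$. Choose subspaces $H_0,\dots,H_m$ of dimension $d-2k$ with $H_{i-1}\subseteq\operatorname{ran}\mathbf P_i$ and $H_i\subseteq\operatorname{ran}\mathbf Q_i$. Then $\W_i$ is the block of $\W_i'$ from $H_i$ to $H_{i-1}$ plus an independent remainder.

The event $\{\lambda_1\leq(1-\varepsilon)u_m\}$ is symmetric and convex in each factor separately. Anderson's inequality \cite{Anderson} says that translating such a set cannot increase its centred Gaussian measure. So we may delete the remainders one at a time, and the conditional probability of the event is at most $p(d-2k)$. Therefore $p(d)\leq\delta_n\,p(d-2k)$. Iterating $\lfloor\varepsilon N/(4k)\rfloor$ times gives \eqref{lowertail}.

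If $c<\infty$, a union bound and the Borel--Cantelli lemma now give $\varliminf\min_\sigma Y_\sigma\geq1$ almost surely.

\step{Step 3: a change of measure, and the upper bound.}
For an integer $K\geq0$ and a matrix $\A$, let $\psi_K(\A)\coloneqq\E_x\|\A x\|^{2K}$, with $x$ uniform on the unit sphere. For a product $\A$ of $\ell$ distinct factors, put
\[
L(\A)\coloneqq\frac{\psi_K(\A)}{\gamma_K^{\ell}},\qquad
\gamma_K\coloneqq\E\|\W_1x\|^{2K}=\prod_{j=0}^{K-1}\Big(1+\frac{2j}{n}\Big).
\]
The direction of $\W_ix$ is uniform and independent of its length. Hence $\E L(\W)=1$, and, for every \emph{segment} (product of consecutive factors) $\A$ of $\W$,
\begin{equation}\label{marginal}
\E\big(L(\W)\mid\text{the factors of }\A\big)=L(\A).
\end{equation}
Let $\Prob_K$ be the probability measure with density $L(\W)$, so that $\Prob_0=\Prob$. Define $g_K$ by
\[
\sum_{K\geq0}g_Kt^K=\prod_{i=1}^n(1-t\lambda_i)^{-1/2}=\E_\xi\, e^{t\|\W\xi\|^2/2}.
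\]
Then $L(\W)=g_K/a_K$, where
\begin{equation}\label{aK}
a_K\coloneqq\E g_K=\frac{n^K\gamma_K^{m+1}}{2^KK!},\qquad\frac{a_{j+1}}{a_j}=\frac{n(1+2j/n)^{m+1}}{2j+2}.
\end{equation}

We need a description of the singular values under $\Prob_K$. By invariance, we may replace $x$ by $e_1$ in the density. Rotating the successive images of $e_1$ back to the first axis shows that the singular values are distributed as those of
\begin{equation}\label{triangular}
\T_1\cdots\T_m,\qquad \T_ie_1=r_ie_1,\qquad r_i>0,\quad nr_i^2\sim\chi^2_{n+2K}.
\end{equation}
The other columns of $\T_i$ have centred Gaussian entries of variance $1/n$, and all variables are independent. Indeed, before tilting $nr_i^2\sim\chi_n^2$, and the density is proportional to $\prod_ir_i^{2K}$.

We claim that, for all integers $K'\geq K\geq0$ and $k\geq1$,
\begin{equation}\label{moment}
\E_K\lambda_1^k\leq\E_{K'}\lambda_1^k\leq2k\,\frac{a_{K'+k}}{a_{K'}} .
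\end{equation}
The mean of $\|\T_1\cdots\T_m\|^{2k}$ given $r_1,\dots,r_m$ is a convex function of each $r_i\in\mathbb R$. It is also even: with $\boldsymbol\Sigma=\operatorname{diag}(-1,1,\dots,1)$, replace $\T_l$ by $\boldsymbol\Sigma\T_l\boldsymbol\Sigma$ for $l<i$, and $\T_i$ by $\boldsymbol\Sigma\T_i$. So it is nondecreasing in each $r_i\geq0$, which gives the first inequality. Next, the coefficients $\alpha_j=4^{-j}\binom{2j}{j}$ of $(1-t)^{-1/2}$ satisfy $\alpha_{j+k}\geq\alpha_j\alpha_k\geq\alpha_j/(2k)$. Expanding in powers of $\lambda_1$ gives $\lambda_1^kg_{K'}\leq2k\,g_{K'+k}$, and the second inequality follows.

Fix $\eta>0$ and take $K=0$, $K'=\lceil N/2\rceil$, $k=\lfloor\eta N\rfloor$. For $K'\leq j<K'+k$ we have $N\leq2j\leq(1+2\eta)N$, so $a_{j+1}/a_j\leq m(1+\frac{1+2\eta}{m})^{m+1}\leq e^{2\eta}u_m$. By Markov's inequality,
\begin{equation}\label{crude}
\Prob(\lambda_1\geq e^{4\eta}u_m)\leq2k\,e^{-2\eta k}.
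\end{equation}
Together with Step 2, this gives $\min_\sigma Y_\sigma\to1$ almost surely when $c<\infty$, and it gives (ii) for $y=1$. A union bound gives the rest of (i) when $c=0$.

From now on $c>0$, so $m\to\infty$ and $u_m\sim em$. If $2K/N\to\tau>0$, then \eqref{aK} gives
\begin{equation}\label{Phi}
\frac1N\log\frac{a_K}{(yu_m)^K}\to\Phi_y(\tau)\coloneqq\frac{\tau^2}{4}-\frac\tau2\log(y\tau).
\end{equation}
We have $\Phi_y'(\tau)=\frac12\log(f(\tau)/y)$, where $f(\tau)\coloneqq e^{\tau-1}/\tau$. For $y\geq1$, let $\tau_-(y)\leq1\leq\tau_+(y)$ be the solutions of $f(\tau)=y$. The function $\Phi_y$ decreases between them and increases elsewhere. With $\theta$ as in \eqref{rate},
\[
\tau_\pm=\theta\coth\theta\pm\theta,\qquad\Phi_y(\tau_\pm)=\frac{\tau_\pm}{2}-\frac{\tau_\pm^2}{4},\qquad I(y)=\Phi_y(\tau_-)-\Phi_y(\tau_+).
\]
Apply \eqref{moment} with $K=0$, $K'=\lfloor\tau_-N/2\rfloor$ and $K'+k=\lfloor\tau_+N/2\rfloor$. For $y>1$ this gives
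\begin{equation}\label{uppertail}
\Prob(\lambda_1\geq yu_m)\leq e^{-N(I(y)-o(1))}.
\end{equation}
If $y>\Lambda(c)$, the bound remains summable after multiplication by $m!$. This completes (i). Markov's inequality also gives the upper bound in (iii).

\step{Step 4: the tilted product.}
Let $2K/N\to\tau>0$ and put $y_\tau\coloneqq f(\max(\tau,1))$. We show that, with high probability under $\Prob_K$,
\begin{align}
\lambda_1&\leq(y_\tau+o(1))u_m,\label{tiltA}\\
L(\W)&\leq e^{N(I(y_\tau)+o(1))},\label{tiltB}\\
\lambda_1&\geq(y_\tau-o(1))u_m\qquad\text{if }\tau>1.\label{tiltC}
\end{align}
Only $m\to\infty$ and $N\to\infty$ will be used. For \eqref{tiltA}, let $z>y_\tau$ and apply \eqref{moment} with $K'=\max(K,\lfloor N/2\rfloor)$ and $K'+k=\lfloor\tau_+(z)N/2\rfloor$. Since $\Phi_z$ is strictly decreasing on $[\max(\tau,1),\tau_+(z)]$, the probability $\Prob_K(\lambda_1\geq zu_m)$ is exponentially small in $N$.

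Next let $z>1$. Under $\Prob$, we have, in probability,
\[
-\frac1{2N}\sum_{i=1}^n\log\Big(1-\frac{\lambda_i}{zu_m}\Big)=\sum_{k\geq1}\frac{\tr\X^k}{2kN(zu_m)^k}
\to\frac12\sum_{k\geq1}\frac{k^{k-2}}{k!\,(ez)^k}\eqqcolon D(z).
\]
The terms converge by \eqref{traces}, and the tail is controlled by $\tr\X^k\leq\lambda_1^{k-1}\tr\X$ and \eqref{crude}. The generating function of labelled trees satisfies $\sum_kk^{k-2}(te^{-t})^k/k!=t-t^2/2$ for $0\leq t\leq1$. Hence $D(z)=\Phi_z(\tau_-(z))$.

Only the first row of the product in \eqref{triangular} depends on the $r_i$. By interlacing, we can therefore couple the two laws so that $\lambda_{i+1}$ under $\Prob_K$ is at most $\lambda_i$ under $\Prob$. So, for each $z>1$, with high probability under $\Prob_K$,
\begin{equation}\label{bulk}
\lambda_2<zu_m\quad\text{and}\quad-\frac1{2N}\sum_{i\geq2}\log\Big(1-\frac{\lambda_i}{zu_m}\Big)\leq D(z)+o(1).
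\end{equation}
Now $g_Kt^K\leq\prod_i(1-t\lambda_i)^{-1/2}$ for $0<t<1/\lambda_1$. Whenever \eqref{bulk} holds and $\lambda_1\leq z'u_m$ for a fixed $z'<z$, we deduce from \eqref{Phi} that
\begin{equation}\label{Lbound}
N^{-1}\log L(\W)\leq D(z)-\Phi_z(\tau)+o(1).
\end{equation}
If $\tau<1$, take $z=f(\tau)$. If $\tau\geq1$, let $z\downarrow y_\tau$. In view of \eqref{tiltA}, this gives \eqref{tiltB} in both cases.

For \eqref{tiltC}, fix $z_*\in(1,y_\tau)$ and an integer $p$, and put $z_j=1+j(z_*-1)/p$. Let $\mathcal T$ be the event that \eqref{bulk} holds at $z_1,\dots,z_{p+1}$. Split $\mathcal T\cap\{\lambda_1\leq z_*u_m\}$ according to the least $j\geq1$ with $\lambda_1\leq z_ju_m$. The $j$th part has $\Prob$-probability at most $e^{-N(I(z_{j-1})-o(1))}$, by \eqref{uppertail} if $j>1$ and trivially if $j=1$. On it, \eqref{Lbound} holds with $z=z_{j+1}$. Its $\Prob_K$-probability is thus at most
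\[
\exp\Big(N\big(D(z_{j+1})-\Phi_{z_{j+1}}(\tau)-I(z_{j-1})+o(1)\big)\Big).
\]
On $[1,z_*]$, the function $D(z)-\Phi_z(\tau)-I(z)=\Phi_z(\tau_+(z))-\Phi_z(\tau)$ is strictly negative, because $\tau_+(z)<\tau$. By uniform continuity, all these exponents are negative once $p$ is large. This proves \eqref{tiltC}.

\step{Step 5: short products.}
Let $\A$ be a product of $\ell\geq1$ distinct factors, let $K\geq1$, and put $\delta=(\ell+1)K/n$. We show that, for $\delta$ below an absolute constant,
\begin{equation}\label{short}
\E L(\A)^2\leq1+O(\delta^2).
\end{equation}
By \eqref{triangular}, the left side equals $\gamma_K^{-\ell-1}\E\|\T_1\cdots\T_\ell\,\xi/\sqrt n\|^{2K}$. Follow the first coordinate of this vector and the length of its remaining part. Its squared norm is seen to have the law of
\[
P+\frac{\zeta^2}{n}\sum_{i=1}^{\ell+1}P_i,\qquad P=\prod_{l=1}^{\ell+1}\rho_l^2,\qquad P_i=\prod_{l<i}r_l^2\prod_{i<l\leq\ell+1}\rho_l^2,
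\]
where $\zeta$ is standard Gaussian, $n\rho_l^2\sim\chi^2_{n-1}$, and all variables are independent. Put $\mu=\E\rho_1^{2K}$. For $j\leq K$, we have $\E\rho_1^{2(K-j)}\leq\mu\,(\frac n{n-1})^j$ and $\E r_1^{2j}\leq(1+\frac{4K}n)^j$. Thus $\E(P^{K-j}P_i^j)\leq\mu^{\ell+1}e^{10\delta j}$. The binomial theorem and convexity give
\begin{align*}
\E L(\A)^2&\leq\Big(\frac{\mu}{\gamma_K}\Big)^{\ell+1}\sum_{j=0}^K\binom Kj(2j-1)!!\Big(\frac{\ell+1}{n}\Big)^je^{10\delta j}\\
&\leq e^{-\delta/(1+\delta)}\big(1-2\delta e^{10\delta}\big)^{-1/2}.
\end{align*}
Here we used $\mu/\gamma_K\leq e^{-K/(n+2K)}$ and $\binom Kj(2j-1)!!\leq(2K)^j\alpha_j$. The terms linear in $\delta$ cancel, which proves \eqref{short}.

\step{Step 6: conjugating a segment.}
Let $2K/N\to\tau>0$ and fix $p\geq0$. Cut any order of the $m$ factors into segments $\B_0,\M_1,\B_1,\dots,\M_p,\B_p$, with every $\M_a$ nonempty. Let $\V_1,\dots,\V_p$ be independent Haar orthogonal matrices. We show that, uniformly over the cuts,
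\begin{equation}\label{cut}
\E_{\V}\,\psi_K\Big(\B_0\prod_{a=1}^p\V_a^\top\M_a\V_a\B_a\Big)\leq e^{o(N)}\prod_{a=0}^p\psi_K(\B_a)\prod_{a=1}^p\psi_K(\M_a)+\mathcal R,
\end{equation}
where $\E\mathcal R^2\leq(C/m)^{K}$ and $C$ depends only on $p$ and $\tau$.

Write $|\A|\coloneqq(\E_{\V}\psi_K(\A))^{1/(2K)}$ and $\beta(\M)\coloneqq(\E_x\langle x,\M x\rangle^{2K})^{1/(2K)}$. For fixed $\M$ and $v\neq0$, the vector $\V^\top\M\V v$ has the law of
\[
\langle x,\M x\rangle\,v+\|v\|\,\big\|\M x-\langle x,\M x\rangle x\big\|\,\omega,
\]
with $\omega$ uniform on the unit sphere of $v^\perp$ and independent of $x$. A uniform unit vector can be written as $tv/\|v\|+\sqrt{1-t^2}\,\omega$, with $t$ symmetric, independent of $\omega$, and $\E\sqrt{1-t^2}\geq1-1/n$. By Jensen's inequality, $\E\|\A\omega\|^{2K}\leq\kappa^{2K}\psi_K(\A)$, where $\kappa=n/(n-1)$. So, for fixed $\A$ and for $\B$ independent of $\V$, Minkowski's inequality gives
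\[
|\A\V^\top\M\V\B|\leq\kappa\,|\A|\,|\M|\,|\B|+\beta(\M)\,|\A\B| .
\]
Apply this to $\V_1,\dots,\V_p$ in turn. The $2K$th root of the left side of \eqref{cut} is at most $\kappa^p\prod_a|\B_a|\prod_a|\M_a|+\mathcal E$, where $\mathcal E$ is a sum of $2^p-1$ terms. Up to a power of $\kappa$, each term is a product of quantities $|\A|$ and $\beta(\M_a)$ that involve disjoint sets of factors, and it contains at least one $\beta(\M_a)$.

If $\A$ is a product of $\ell\geq1$ distinct factors, then $\E|\A|^{4K}\leq\gamma_{2K}^\ell\leq e^{4\ell K^2/n}$. Since $\A x$ has uniform direction, also $\E\beta(\A)^{4K}\leq(4K/n)^{2K}e^{4\ell K^2/n}$. By independence, $\|\mathcal E\|_{L^{4K}}=O(m^{-1/2})$. Finally, $(s+t)^{2K}\leq(1+\eta)^{2K}s^{2K}+(2t/\eta)^{2K}$ for $s,t\geq0$ and $0<\eta\leq1$. Taking $\eta=m^{-1/4}$ and $\mathcal R=(2\mathcal E/\eta)^{2K}$ gives \eqref{cut}.

\step{Step 7: the second moment.}
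Fix $1<y<\Lambda(c)$ and $c'$ with $I(y)<c'<c$. Put $\tau=\tau_+(y)$, $K=\lfloor\tau N/2\rfloor$, and $J(s)\coloneqq I(y_{s\tau})/s$ for $0<s\leq1$. Then $J(s)=0$ for $s\leq1/\tau$. Moreover $J(s)\leq sI(y)$, because in the parametrisation \eqref{rate}
\[
I/\tau_+^2=\tfrac14\big(\coth\theta-1/\theta\big)\big(1-e^{-2\theta}\big)^2
\]
is increasing in $\theta$. Hence every sufficiently large integer $R$ satisfies
\begin{equation}\label{budget}
J(l/R)\leq c'\max(l-2,0)/R,\qquad1\leq l\leq R .
\end{equation}

Fix such an $R$. Divide the positions $1,\dots,m$ into $R$ consecutive \emph{groups} whose sizes differ by at most one. Put $q=\min(\lfloor m/R\rfloor,\lfloor N\rfloor)$, and call the first $q$ positions of each group \emph{active}. Let $\mathcal F$ be the set of permutations that permute the second to $q$th positions of each group among themselves and fix all the others. Whether $c$ is finite or not,
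\begin{equation}\label{entropy}
\#\mathcal F=((q-1)!)^R,\qquad N^{-1}\log\#\mathcal F\to c .
\end{equation}
Call a segment \emph{admissible} if it begins at an active position and ends at an active position or at $m$. There are $O(N^2)$ admissible segments. Let $G_\sigma$ be the event that
\begin{enumerate}
\item[(a)] $|Y_\sigma-y|\leq\varepsilon_n$;
\item[(b)] every segment of $\W_\sigma$ made of whole groups has squared norm at most $2yu_m$;
\item[(c)] every admissible segment $\A$ of $\W_\sigma$ that meets exactly $l$ groups satisfies $L(\A)\leq e^{N(J(l/R)+\varepsilon_n)}$.
\end{enumerate}
Write $L_\sigma=L(\W_\sigma)$. We claim that, if $\varepsilon_n\to0$ slowly enough,
\begin{equation}\label{good}
\E\big(L_\sigma\mathbf 1_{G_\sigma^c}\big)\to0 .
\end{equation}
The left side does not depend on $\sigma$, so take the identity and work under $\Prob_K$. By \eqref{marginal}, a segment $\A'$ made of $l$ whole groups has the tilted law of Step 4, with $(N,\tau)$ replaced asymptotically by $(N/s,s\tau)$, where $s=l/R$. This gives (a), (b) and $L(\A')\leq e^{N(J(s)+o(1))}$ with high probability. If $\A$ is a segment of $\A'$, then $\E_K(L(\A)/L(\A'))=1$, again by \eqref{marginal}. Markov's inequality and a union bound show that, with high probability, $L(\A)\leq N^3L(\A')$ for all such pairs with $\A$ admissible. This gives (c) and proves \eqref{good}.

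Now put
\[
Z\coloneqq\frac1{\#\mathcal F}\sum_{\sigma\in\mathcal F}L_\sigma\mathbf 1_{G_\sigma}.
\]
Let $\sigma,\sigma'\in\mathcal F$ agree on exactly $h$ groups, and put $p=R-h$. In the $a$th group on which they differ, consider the first position of disagreement. It is not the first position of the group, so the same factor $\W_{i_a}$ precedes it in both orders. Let $\W_{j_a}$ be the factor that $\sigma$ puts there. In $\W_{\sigma'}$ the factor $\W_{j_a}$ comes later, and a nonempty segment $\M_a$ lies between $\W_{i_a}$ and $\W_{j_a}$. This gives a decomposition into admissible segments,
\[
\W_{\sigma'}=\B_0\M_1\B_1\cdots\M_p\B_p .
\]
Each $\M_a$ meets one group. Of the groups met by $\B_a$, all but at most two are groups of agreement contained in $\B_a$. By (c) and \eqref{budget}, $G_{\sigma'}$ is contained in the event
\[
\mathcal H\coloneqq\Big\{\prod_aL(\B_a)\prod_aL(\M_a)\leq e^{N(c'h/R+(2R+1)\varepsilon_n)}\Big\}.
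\]

Replace each pair $(\W_{i_a},\W_{j_a})$ by $(\W_{i_a}\V_a^\top,\V_a\W_{j_a})$. This preserves the joint law of the factors. It leaves $\W_\sigma$ unchanged, since the two factors are adjacent in $\W_\sigma$. It leaves $\mathcal H$ unchanged, since each $\B_a$ and $\M_a$ keeps its singular values. It turns $\W_{\sigma'}$ into the product on the left of \eqref{cut}. Averaging over the $\V_a$ and using $\gamma_K\geq1$, we get
\[
\E\big(L_\sigma L_{\sigma'}\mathbf 1_{\mathcal H}\big)\leq e^{N(c'h/R+o(1))}\,\E L_\sigma+\E(L_\sigma\mathcal R).
\]
Here $\E L_\sigma=1$. The last term tends to zero by the Cauchy--Schwarz inequality, because $\E L_\sigma^2\leq\gamma_{2K}^m=e^{O(K)}$ and $m\to\infty$. By \eqref{entropy}, the proportion of pairs that agree on $h$ groups is at most $\binom Rhe^{-c'Nh/R}$ for large $n$. Summing over $h$ yields
\begin{equation}\label{second}
\E Z^2\leq e^{o(N)}.
\end{equation}

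\step{Step 8: concentration.}
Let $\U=(\U_1,\dots,\U_R)$ be Haar distributed on $\mathrm{SO}(n)^R$, independently of the factors. Multiply the first factor of the $\nu$th group on the left by $\U_\nu$. The new factors have the same joint law as the old ones, so it suffices to prove (ii) and (iii) for them. For $\sigma\in\mathcal F$ the new product is
\[
\W_\sigma(\U)=\U_1\A_{\sigma,1}\cdots\U_R\A_{\sigma,R},
\]
where $\A_{\sigma,\nu}$ is the old product over the $\nu$th group. Define $L_\sigma(\U)$, $G_\sigma(\U)$ and $Z(\U)$ accordingly. We have
\[
\bar L\coloneqq\frac1{\#\mathcal F}\sum_{\sigma\in\mathcal F}\E_{\U}L_\sigma(\U)=\frac1{\#\mathcal F}\sum_{\sigma\in\mathcal F}\prod_{\nu=1}^RL(\A_{\sigma,\nu}).
\]
Thus $\E\bar L=1$, and \eqref{short} gives $\E\bar L^2\leq(1+O(R^{-2}))^R=1+O(1/R)$, with constants depending only on $y$. By \eqref{good}, $\bar L-\E_{\U}Z(\U)\to0$ in $L^1$. Together with \eqref{second}, this shows that the old factors satisfy
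\[
\E_{\U}Z(\U)\geq\tfrac14\qquad\text{and}\qquad\E_{\U}Z(\U)^2\leq e^{o(N)}
\]
with probability at least $1-O(1/R)-o(1)$. Fix such factors. By the Paley--Zygmund inequality, the set $\mathcal A=\{\U:Z(\U)\geq1/8\}$ has Haar measure at least $e^{-o(N)}$.

Every function $F$ on $\mathrm{SO}(n)^R$ that is $1$-Lipschitz for the Hilbert--Schmidt distance satisfies $\Prob(F\geq\E F+t)\leq e^{-(n-2)t^2/24}$ for $t\geq0$ \cite[Theorem~5.17]{Meckes}. Let $F$ be the distance to $\mathcal A$. Applying the bound to $-F$ gives $\E F=o(\sqrt{N/n})=o(m^{-1/2})$. Applying it to $F$ with $t=m^{-1/2}N^{-1/4}$ shows that, with high probability, there is $\U'\in\mathcal A$ with
\[
\U_\nu=(\mathbf I+\mathbf E_\nu)\U_\nu',\qquad\|\mathbf E_\nu\|=o(m^{-1/2}),\qquad1\leq\nu\leq R .
\]
Since $Z(\U')\geq1/8$, condition (c) for the whole product shows that $G_\sigma(\U')$ holds for at least $\frac18\,\#\mathcal F\,e^{-N(I(y)+\varepsilon_n)}$ orders $\sigma$.

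For each of these orders, expand $\W_\sigma(\U)$ in the $\mathbf E_\nu$. A term with $j\geq1$ insertions contains at most $j+1$ segments of $\W_\sigma(\U')$, each made of whole groups. By (b), its norm is $O(m^{(j+1)/2})\cdot o(m^{-j/2})=o(\sqrt m)$. By (a), therefore, $s_1^2(\W_\sigma(\U))/u_m=y+o(1)$ for all of these orders.

Since $R$ can be taken arbitrarily large, we conclude that for each $\varepsilon>0$, with high probability, some $\sigma$ has $|Y_\sigma-y|\leq\varepsilon$. This gives (ii) for $1<y<\Lambda(c)$, and a finite endpoint $\Lambda(c)$ follows by approximation. If $c<\infty$, then by \eqref{entropy} there are, with high probability, at least $e^{N(c-I(y)-\varepsilon)}$ such orders. Applying this at levels decreasing to $y$ gives the lower bound in (iii).
\end{proof}

\begin{thebibliography}{NSN24}
\small
\bibitem[ABK19]{ABK} G.~Akemann, Z.~Burda and M.~Kieburg. From integrable to chaotic systems: universal local statistics of Lyapunov exponents. \emph{EPL} 126 (2019).
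\bibitem[AIK13]{AIK} G.~Akemann, J.~R.~Ipsen and M.~Kieburg. Products of rectangular random matrices: singular values and progressive scattering. \emph{Phys. Rev. E} 88 (2013).
\bibitem[And55]{Anderson} T.~W.~Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955).
\bibitem[BBP05]{BBP} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).
\bibitem[BK06]{BK} E.~Bolthausen and N.~Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16 (2006).
\bibitem[Der81]{Derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24 (1981).
\bibitem[Fri90]{Frieze} A.~M.~Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81 (1990).
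\bibitem[Gem80]{Geman} S.~Geman. A limit theorem for the norm of random matrices. \emph{Ann. Probab.} 8 (1980).
\bibitem[GH20]{GH} A.~Guionnet and J.~Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.} 48 (2020).
\bibitem[HH26]{HH} K.~H.~Huang and B.~Hanin. Top singular value in sum-products of random matrices. arXiv:2607.04047.
\bibitem[LWW23]{LWW} D.-Z.~Liu, D.~Wang and Y.~Wang. Lyapunov exponent, universality and phase transition for products of random matrices. \emph{Comm. Math. Phys.} 399 (2023).
\bibitem[LZ26]{LZ} D.-Z.~Liu and G.~Zou. GOE edge universality for products of real Ginibre matrices. arXiv:2612.38259.
\bibitem[Mec19]{Meckes} E.~S.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[MP22]{MP} P.~Mergny and M.~Potters. Right large deviation principle for the top eigenvalue of the sum or product of invariant random matrices. \emph{J. Stat. Mech.} (2022).
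\bibitem[NSN24]{NN} T.~Nait Saada and A.~Naderi. A simple proof of almost sure convergence for the largest singular value of a product of Gaussian matrices. arXiv:2409.20180.
\bibitem[P\.Z11]{PZ} K.~A.~Penson and K.~\.Zyczkowski. Product of Ginibre matrices: Fuss--Catalan and Raney distributions. \emph{Phys. Rev. E} 83 (2011).
\bibitem[RR12]{RR} B.~Recht and C.~R\'e. Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184.
\bibitem[Red14]{Red} C.~E.~I.~Redelmeier. Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. \emph{Int. Math. Res. Not.} (2014).
\end{thebibliography}

\end{document}
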